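# Sharp Limits on the Local Rate of Convex-Concave Decompositions for BMIs, with application to Static Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex-concave linearization method for bilinear matrix inequalities (BMIs) splits the constraint into a difference of two positive semidefinite convex mappings. We determine how far the choice of this splitting can improve its local convergence. The splitting is fixed and twice continuously differentiable, and the solution satisfies strict complementarity, nondegeneracy and second order sufficiency. The method then has the linear rate $\kappa/(1+\kappa)$ for an explicit constant $\kappa$. Let $r$ be the rank of the multiplier and $n$ the dimension of the critical subspace. Measured by $1+\kappa$, the best splitting can be slower than the natural direction-by-direction bound by a factor of order $\min\{r,\sqrt n\}$, and never by more. Requiring the convex part to have Schur form costs a factor of order $\sqrt{\min\{r,n\}}$ in the worst case. We also give explicit single-input plants with $n$ outputs whose squared $\mathcal H_2$ cost is a quadratic function of the gain with condition number below $5/4$. On these plants every such splitting needs $\Omega(\sqrt n\log(1/\varepsilon))$ iterations from an open set of starting points.

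## 1 Introduction

Fixed-order controller design leads to optimization problems with BMI constraints, which are commonly treated by solving a sequence of convex semidefinite programs. Tran Dinh, Gumussoy, Michiels and Diehl [1] write the constraint mapping as $G-H$, with $G$ and $H$ convex in the positive semidefinite order, and linearize $H$ at the current iterate. Their convergence theorem assumes that $G$ has Schur form, and it gives no rate. They stress that the behavior of the method depends on the decomposition. Other overestimates and scalings were proposed in [2, 3, 4], and a general theory of such decompositions is developed in [5].

The scalar case is well understood. The local rate of the convex-concave procedure is governed by a ratio of Hessians [6, 7]. Undominated decompositions are studied in [8, 9], and worst-case complexity for a given decomposition in [10]. A scalar quadratic form has a spectral splitting whose concave part is as small as possible in the worst direction. For matrix-valued mappings the pointwise negative part is no longer quadratic. Moreover, a nonnegative quadratic mapping need not be a sum of squares [11, 12].

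These obstructions have counterparts in quantum information. The three quantities compared below are real analogues of the norms for channel discrimination without entanglement, with separable measurements, and with PPT measurements. Matthews, Piani and Watrous [13] bound the ratio of the second norm to the first by half the output dimension, which plays the role of our $r$. For large output dimension they obtain a ratio of order the square root of the input dimension, which plays the role of our $n$. Aubrun and Lancien [14] find a gap of order $\sqrt d$ between PPT and separable measurements for random states on $\mathbb C^d\otimes\mathbb C^d$. We are not aware of an earlier example attaining the factor $r$, or of lower bounds for the method of [1] that hold for all decompositions.

**Contribution.** We consider one matrix inequality, a regular solution (Assumption A.1 below), and a $C^2$ decomposition and a regularization that stay fixed during the run. The local rate is then exactly $\kappa/(1+\kappa)$ (Theorem 4.1). We compare three values of $\kappa$:

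- $\kappa_{\rm Schur}$, the best value over decompositions with $G$ of Schur form;
- $\kappa_{\rm psd}$, the best value over all decompositions, quadratic or not;
- $\kappa_{\rm dir}$, the value that would result if the decomposition could be chosen separately for each direction.

They coincide for scalar constraints. Over all problems with multiplier rank $r\ge2$ and critical subspace of dimension $n\ge2$, Theorems 4.2 and 4.3 give

$$
\sup\frac{1+\kappa_{\rm psd}}{1+\kappa_{\rm dir}}=\Theta\big(\min\{r,\sqrt n\}\big),\qquad
\sup\frac{1+\kappa_{\rm Schur}}{1+\kappa_{\rm psd}}=\Theta\big(\sqrt{\min\{r,n\}}\big).
$$

The first identity limits every decomposition. The second measures what can be gained by dropping the Schur assumption of [1]. Both upper bounds are achieved by a decomposition obtained from one semidefinite program, whose data are second derivatives at the solution. Theorem 5.1 shows that the factor $\sqrt n$ already occurs in the $\mathcal H_2$ problem of [1], with one input and an unstructured gain.

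**Outline of the paper.** Section 2 collects facts on quadratic mappings. Section 3 states the problem and characterizes the three constants. Section 4 gives the rate and the matching bounds. Section 5 treats static output feedback, and Section 6 discusses the scope of the results. Three technical lemmas are proved in the Appendix.

## 2 Preliminaries

We write $\mathcal S^p$ for the symmetric $p\times p$ matrices and $X\circ Y=\operatorname{tr}(X^TY)$. The spectral norm and the trace norm are $\|X\|$ and $\|X\|_1$, and $X_-\succeq0$ is the negative part of a symmetric $X$. A mapping $G$ with values in $\mathcal S^p$ is *psd-convex* if $v^TG(\cdot)v$ is convex for every $v$. It has *Schur form* if $G(x)=X(x)X(x)^T-Y(x)$ with $X$ and $Y$ affine. A *sign vector* has entries $\pm1$, and those of a random sign vector are independent and uniform.

A *quadratic mapping* $q:\mathbb R^n\to\mathcal S^r$ has entries $q_{ab}(d)=d^TZ_{ab}d$ with $Z_{ab}=Z_{ba}\in\mathcal S^n$. We call $Z=[Z_{ab}]$ its *coefficient matrix* and denote the space of these block matrices by $\mathcal Z$. Thus $v^Tq(d)v=(v\otimes d)^TZ(v\otimes d)$. After exchanging the tensor factors, $Z$ is also a symmetric $n\times n$ array of blocks in $\mathcal S^r$.

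**Definition 2.1.** A quadratic mapping $q$ is *nonnegative* if $q(d)\succeq0$ for all $d$. It is *sos* if $v^Tq(d)v=(v\otimes d)^T\Gamma(v\otimes d)$ for some $\Gamma\succeq0$. We put
$$\tau(q):=\max_{|d|=1}\operatorname{tr}q(d).$$

A mapping of degree at most two is psd-convex exactly when its quadratic part is nonnegative. It has Schur form exactly when its quadratic part is sos.

We use the noncommutative Khintchine inequality of Lust-Piquard and Pisier [15], with the constant of Haagerup and Musat [16]. For symmetric matrices $A_j,Y_j$ of a common size and a random sign vector $\epsilon$, it gives
$$
\sum_jA_j\circ Y_j\le\sqrt3\,\Big\|\sum_jY_j^2\Big\|^{1/2}\,\mathbb E\Big\|\sum_j\epsilon_jA_j\Big\|_1. \tag{2.1}
$$

**Lemma 2.1.** *Let $Z$ and $Y$ be symmetric $m\times m$ arrays of symmetric blocks, with $\|Y\|\le1$. Put $Z[u]:=\sum_{i,j}u_iu_jZ_{ij}$ and $\xi:=(\epsilon+\epsilon')/\sqrt2$, where $\epsilon,\epsilon'$ are independent random sign vectors. Then $\mathbb E\,\xi\xi^T=I$ and*
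$$Z\circ Y\le\sqrt{3m}\;\mathbb E\|Z[\xi]\|_1.$$

*Proof.* Put $A_j=\sum_i\epsilon'_iZ_{ij}$ and $Y_j=\sum_i\epsilon'_iY_{ij}$. Then $Z\circ Y=\mathbb E\sum_jA_j\circ Y_j$, and
$$\sum_jY_j^2=(\epsilon'\otimes I)^TY^2(\epsilon'\otimes I)\preceq mI.$$
Apply (2.1) for each $\epsilon'$. Finally, $\sum_j\epsilon_jA_j=\frac12(Z[\xi]-Z[\xi'])$, where $\xi'=(\epsilon-\epsilon')/\sqrt2$ has the same law as $\xi$. ∎

## 3 Convex-concave decompositions at a regular solution

### 3.1 The optimization problem

Consider
$$
\min_x\ f(x)\quad\text{s.t.}\quad \mathcal F(x)\preceq0,\quad x\in\Omega. \tag{3.1}
$$
Here $f:\mathbb R^N\to\mathbb R$ is convex and $C^2$, the mapping $\mathcal F:\mathbb R^N\to\mathcal S^p$ has degree at most two, and $\Omega$ is an affine subspace with direction space $\Omega_0$. Additional convex constraints that are strictly inactive at the solution do not affect the analysis.

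Let $(x^*,\Lambda)$ be a KKT point with $r:=\operatorname{rank}\Lambda\ge1$, and write $\Lambda=UU^T$ with $U\in\mathbb R^{p\times r}$. Derivatives are taken at $x^*$ unless stated otherwise. The following are the standard regularity conditions of nonlinear semidefinite programming [17].

**Assumption A.1.**

(i) $\operatorname{rank}\mathcal F(x^*)=p-r$.

(ii) The map $J:d\mapsto U^TD\mathcal F[d]\,U$ sends $\Omega_0$ onto $\mathcal S^r$.

(iii) The critical subspace $T:=\{d\in\Omega_0\mid Jd=0\}$ has dimension $n\ge1$, and the form
$$
S(d):=D^2f[d,d]+\Lambda\circ D^2\mathcal F[d,d]+2\Lambda\circ\big(D\mathcal F[d]\,(-\mathcal F(x^*))^{\dagger}\,D\mathcal F[d]\big)
$$
is positive definite on $T$.

We give $T$ the Euclidean norm $|d|:=S(d)^{1/2}$ and identify it with $\mathbb R^n$. Define the quadratic mapping
$$q:T\to\mathcal S^r,\qquad q(d):=U^TD^2\mathcal F[d,d]\,U.$$
The first and third terms of $S$ are nonnegative, so
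$$\operatorname{tr}q(d)\le|d|^2. \tag{3.2}$$

### 3.2 The curvature of a decomposition

**Definition 3.1.** A *decomposition* is a representation $\mathcal F=G-H$ with $G$ and $H$ psd-convex and $C^2$. It is a *Schur decomposition* if $G$ has Schur form. For a regularization matrix $R\succeq0$, put
$$\kappa(H,R):=\max_{d\in T,\ |d|=1}\big\{d^TRd+\Lambda\circ D^2H[d,d]\big\}.$$
Let $\kappa_{\rm psd}$ be the infimum of $\kappa(H,R)$ over all $R$ and all decompositions. Let $\kappa_{\rm Schur}$ be the infimum over all $R$ and all Schur decompositions. Finally, put
$$\kappa_{\rm dir}:=\max_{|d|=1}\operatorname{tr}q(d)_-.$$

As in [1], the Schur condition is imposed on $G$ only.

**Lemma 3.1.** *Under Assumption A.1, $\kappa_{\rm dir}\le\kappa_{\rm psd}\le\kappa_{\rm Schur}$, and*
$$
\begin{aligned}
\kappa_{\rm psd}&=\inf\{\tau(h)\mid h\text{ nonnegative},\ h+q\text{ nonnegative}\},\\
\kappa_{\rm Schur}&=\inf\{\tau(h)\mid h\text{ nonnegative},\ h+q\text{ sos}\},
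\end{aligned}
$$
*where $h$ ranges over the quadratic mappings $T\to\mathcal S^r$.*

*Proof.* Given a decomposition, put $h(d)=U^TD^2H[d,d]U$. Then $h$ and $h+q$ are nonnegative, $h+q$ is sos in the Schur case, and $\tau(h)\le\kappa(H,R)$.

Conversely, let $h$ be admissible in one of the infima and let $\eta>0$. Complete $U$ to a basis $[U\ V]$ of $\mathbb R^p$, and complete $T$ to $\mathbb R^N=T\oplus T'$. Write $v=Ua+Vb$ and $d=d_1+d_2$, and put
$$z_1=a\otimes d_1,\qquad z_2=(a\otimes d_2,\ b\otimes d_1,\ b\otimes d_2).$$
There are matrices $K_1$ and $K_2$ such that
$$v^TD^2\mathcal F[d,d]v=a^Tq(d_1)a+2z_1^TK_1z_2+z_2^TK_2z_2.$$
Define a quadratic mapping $H$ by
$$2v^TH(d)v=a^Th(d_1)a+\eta|z_1|^2+L|z_2|^2.$$
For large $L$, the form $\eta|z_1|^2+2z_1^TK_1z_2+z_2^T(K_2+LI)z_2$ is positive semidefinite in $(z_1,z_2)$. Hence $H$ and $G=\mathcal F+H$ are psd-convex, and $G$ has Schur form if $h+q$ is sos. Moreover, $\kappa(H,0)=\tau(h)+r\eta$. This proves both formulas.

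Finally, $h(d)\succeq0$ and $h(d)\succeq-q(d)$ imply $\operatorname{tr}h(d)\ge\operatorname{tr}q(d)_-$. ∎

**Remark 3.1.** Apply the same construction to a line $\mathbb Rd$ instead of $T$, with $h(td)=t^2q(d)_-$. It shows that $\operatorname{tr}q(d)_-$ is the infimum of $\Lambda\circ D^2H[d,d]$ for that one direction. Thus $\kappa_{\rm dir}$ is a max-min and $\kappa_{\rm psd}$ is the corresponding min-max. If $r=1$, the spectral splitting of $q$ shows that the three constants coincide.

## 4 The algorithm and its convergence rate

### 4.1 The algorithm

The method of [1], with a fixed decomposition and a fixed regularization, reads as follows.

**Algorithm 1.** Choose a strictly feasible point $x^0$. For $k=0,1,\dots$, put $y=x^k$ and let $x^{k+1}$ solve
$$
\min_{x\in\Omega}\ f(x)+\tfrac12(x-y)^TR(x-y)\quad\text{s.t.}\quad G(x)-H(y)-DH(y)[x-y]\preceq0. \tag{4.1}
$$

The next lemma is proved in the Appendix.

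**Lemma 4.1.** *Let Assumption A.1 hold. For $y\in\Omega$ near $x^*$, problem (4.1) has a unique solution $x(y)$. The map $y\mapsto x(y)$ is $C^1$ and fixes $x^*$. Its derivative $M$ at $x^*$ maps $\Omega_0$ into $T$, and*
$$M|_T=(I+E)^{-1}E,$$
*where $E$ is the matrix of the form $d^TRd+\Lambda\circ D^2H[d,d]$ on $(T,|\cdot|)$.*

**Theorem 4.1.** *Let Assumption A.1 hold, and put $\kappa=\kappa(H,R)$ and $\theta=\kappa/(1+\kappa)$.*

*a) For every $x^0\in\Omega$ near $x^*$, we have $\limsup_k\|x^k-x^*\|^{1/k}\le\theta$.*

*b) If $\kappa>0$, there is a relatively open set of strictly feasible starting points, with $x^*$ in its closure, from which $\lim_k\|x^k-x^*\|^{1/k}=\theta$.*

*Proof.* By Lemma 4.1, the spectral radius of $M$ is $\theta<1$, and the errors satisfy $e^{k+1}=Me^k+o(\|e^k\|)$. Statement a) follows by using norms in which $\|M\|$ is arbitrarily close to $\theta$.

For b), let $\Pi$ be the spectral projector of $M$ for the eigenvalue $\theta$. Its range lies in $T$, where $M$ is diagonalizable, so $M\Pi=\theta\Pi$. Choose a norm of the form $\max\{\|\Pi e\|,\|(I-\Pi)e\|\}$ in which $M(I-\Pi)$ has norm less than $\theta$. Near zero, the open cone
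$$\{e\mid\|(I-\Pi)e\|<\|\Pi e\|\}$$
is invariant under the iteration. In this cone $\|e^{k+1}\|/\|e^k\|\to\theta$.

It remains to find strictly feasible points in the cone. Take $d\ne0$ in the range of $\Pi$, and take $w\in\Omega_0$ with $Jw=-I$. For small $\eta>0$ the cone contains $d+\eta w$. The Schur complement of $\mathcal F(x^*+t(d+\eta w))$ with respect to the range of $\mathcal F(x^*)$ is $-t\eta I+O(t^2)$. So these points are strictly feasible for small $t>0$. ∎

From the starting points in b), accuracy $\varepsilon$ requires
$$(1+o(1))\,\frac{\log(1/\varepsilon)}{\log(1+1/\kappa)}$$
iterations as $\varepsilon\to0$. The coefficient of $\log(1/\varepsilon)$ lies between $\kappa$ and $1+\kappa$.

### 4.2 Upper bounds

Consider the semidefinite program
$$
\sigma:=\inf\{\tau(\hat q)\mid \hat q+q\text{ and }\hat q-q\text{ are sos}\}. \tag{4.2}
$$

**Theorem 4.2.** *Under Assumption A.1, $\kappa_{\rm Schur}\le\sigma$, and*
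$$
\sigma\le\min\{r,\sqrt{3n}\}\,(1+2\kappa_{\rm dir}),\qquad
\sigma\le\sqrt{3\min\{r,n\}}\,(1+2\kappa_{\rm psd}).
$$

*Proof.* Let $\hat q$ be feasible in (4.2) and put $h=(\hat q-q)/2$. Then $h$ and $h+q$ are sos, and $\operatorname{tr}h\le\operatorname{tr}\hat q$ because $\hat q+q$ is nonnegative. Lemma 3.1 gives $\kappa_{\rm Schur}\le\sigma$.

Let $Z$ be the coefficient matrix of $q$ and put $\nu=\max_{|d|=1}\|q(d)\|_1$. By (3.2), $\nu\le1+2\kappa_{\rm dir}$. We may assume $\nu>0$.

*Step 1: $\sigma\le r\nu$.* For an orthogonal $r\times r$ matrix $W$ we have $|W\circ q(d)|\le\nu|d|^2$. Hence $(\sum_{a,b}W_{ab}Z_{ab})^2\preceq\nu^2I$. Averaging over the orthogonal group gives $\sum_{a,b}Z_{ab}^2\preceq r\nu^2I$. Define $\hat q$ by
$$
v^T\hat q(d)v=\frac12\sum_a\Big(\nu|v_ad|^2+\frac1\nu\Big|\sum_bv_bZ_{ab}d\Big|^2\Big).
$$
Since $v^Tq(d)v=\sum_a\langle v_ad,\sum_bv_bZ_{ab}d\rangle$, both $\hat q+q$ and $\hat q-q$ are sos. Moreover, $\tau(\hat q)\le r\nu$.

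*Step 2: duality.* In $\mathcal Z$, the sos cone is the orthogonal projection of the positive semidefinite cone. Its dual cone therefore consists of the positive semidefinite elements of $\mathcal Z$. The constraint $\tau(\hat q)\le t$ reads $\sum_a\hat Z_{aa}\preceq tI$. A large multiple of $|d|^2I$ is strictly feasible in (4.2), so conic duality gives
$$
\sigma=\max\{Z\circ X\mid X\in\mathcal Z,\ \ -I\otimes\rho\preceq X\preceq I\otimes\rho,\ \ \rho\succeq0,\ \operatorname{tr}\rho=1\}.
$$
Write an optimal $X$ as $(I\otimes\rho^{1/2})Y(I\otimes\rho^{1/2})$ with $Y\in\mathcal Z$ and $\|Y\|\le1$. Then $\sigma=\tilde Z\circ Y$, where $\tilde Z$ is the coefficient matrix of $d\mapsto q(\rho^{1/2}d)$.

*Step 3: $\sigma\le\sqrt{3n}\,\nu$.* Apply Lemma 2.1 to $\tilde Z$, read as an $n\times n$ array. Here $\tilde Z[\xi]=q(\rho^{1/2}\xi)$, so $\mathbb E\|\tilde Z[\xi]\|_1\le\nu\,\mathbb E\,\xi^T\rho\,\xi=\nu$.

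*Step 4: $\sigma\le\sqrt{3r}\,(1+2\kappa_{\rm psd})$.* Let $h$ and $h+q$ be nonnegative, and let $K$ be the coefficient matrix of $2h+q$. Now read all matrices as $r\times r$ arrays. Then $\pm Z[\xi]\preceq K[\xi]$, and therefore $\|\tilde Z[\xi]\|_1\le\rho\circ K[\xi]$. By (3.2),
$$\mathbb E\|\tilde Z[\xi]\|_1\le\rho\circ\sum_aK_{aa}\le\tau(2h+q)\le1+2\tau(h).$$
Apply Lemma 2.1 and take the infimum over $h$.

Steps 1 and 3 give the first bound. Steps 3 and 4, together with $\kappa_{\rm dir}\le\kappa_{\rm psd}$, give the second. ∎

### 4.3 Lower bounds

We need two constructions, both proved in the Appendix.

**Lemma 4.2.** *For every $m\ge1$ there is a quadratic mapping $q:\mathbb R^{2m^2}\to\mathcal S^{2m}$ with $\operatorname{tr}q=0$ and $\|q(d)\|_1\le|d|^2$ such that $\tau(h)\ge m/32000$ whenever $h$ and $h+q$ are nonnegative.*

**Lemma 4.3.** *There is an absolute constant $c_0>0$ with the following property. For every $m\ge2$ there is a nonnegative quadratic mapping $q:\mathbb R^m\to\mathcal S^m$ with $\tau(q)\le1$ such that $\tau(g)\ge c_0\sqrt m$ whenever $g$ is sos and $g-q$ is nonnegative.*

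**Theorem 4.3.** *There is an absolute constant $c>0$ such that, for all $r,n\ge2$, each of the following holds for some problem (3.1). In both cases the constraint is an $r\times r$ BMI, the objective is convex quadratic, and the unique global minimizer satisfies Assumption A.1 with the parameters $r$ and $n$.*

*a) $\kappa_{\rm dir}\le\frac12$ and $\kappa_{\rm psd}\ge c\min\{r,\sqrt n\}$.*

*b) $\kappa_{\rm psd}=0$ and $1+\kappa_{\rm Schur}\ge c\sqrt{\min\{r,n\}}$. Moreover, for one decomposition and $R=0$, Algorithm 1 finds the minimizer in a single iteration.*

*Proof.* Let $q:\mathbb R^n\to\mathcal S^r$ be quadratic with $\tau(q)\le1$, and let $q(u,u')$ be its symmetric bilinear form. Consider
$$
\min_{u,u',P}\ \tfrac12\big(|u|^2-\operatorname{tr}q(u)\big)+\operatorname{tr}P
\quad\text{s.t.}\quad\tfrac12q(u,u')-P\preceq0,\quad u=u'. \tag{4.3}
$$
The objective is convex, and at feasible points it is at least $\frac12|u|^2$. The origin is the unique minimizer, and its multiplier is $\Lambda=I$. We have $J(d,d,\dot P)=-\dot P$, $T=\{(d,d,0)\}$ and $S=|d|^2$. So Assumption A.1 holds, and the mapping of Section 3.1 is the given $q$.

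We may pad $q$ with zero rows and columns and with unused variables. This preserves lower bounds, because restricting an admissible $h$ to a subspace and to a principal block keeps it admissible and does not increase $\tau(h)$.

For a), use Lemma 4.2 with
$$m=\min\{\lfloor r/2\rfloor,\lfloor\sqrt{n/2}\rfloor\}\ge\tfrac13\min\{r,\sqrt n\}.$$
Since $\operatorname{tr}q=0$, we have $\operatorname{tr}q(d)_-=\frac12\|q(d)\|_1\le\frac12|d|^2$. Lemma 3.1 gives the bound on $\kappa_{\rm psd}$.

For b), use Lemma 4.3 with $m=\min\{r,n\}$. If $h$ is nonnegative and $g=h+q$ is sos, then $1+\tau(h)\ge\tau(g)\ge c_0\sqrt m$. On the other hand,
$$G=\tfrac18q(u+u')-P,\qquad H=\tfrac18q(u-u')$$
is a decomposition for which $H$ and $DH$ vanish on $\Omega$. Hence $\kappa(H,0)=0$, and subproblem (4.1) coincides with (4.3). ∎

**Remark 4.1.** The problem in b) is convex on $\Omega$, but no Schur decomposition can exploit this. The better decomposition still has linear matrix inequality subproblems, by a standard lifting (cf. [18]). Indeed, write a nonnegative quadratic mapping as $\Phi(xx^T)$ with $\Phi$ linear and positive. Then $\Phi(xx^T)\preceq Y$ holds if and only if $\Phi(X)\preceq Y$ for some $X\succeq xx^T$.

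## 5 Application to static output feedback

Let $A_F=A+BFC$ with $F\in\mathbb R^{n_u\times n_y}$. After elimination of the slack variable, the $\mathcal H_2$ problem of [1, Section 5.3] is
$$
\min_{F,Q}\ \operatorname{tr}(C_1QC_1^T)\quad\text{s.t.}\quad A_FQ+QA_F^T+B_1B_1^T\preceq0,\quad Q\succ0. \tag{5.1}
$$
Suppose that a solution satisfies Assumption A.1 with a nonsingular multiplier. Then $n=n_un_y$, and Theorem 4.2 gives
$$\kappa_{\rm Schur}\le\sqrt{3n_un_y}\,(1+2\kappa_{\rm dir})$$
for every state dimension. This order in the number of gains cannot be improved.

**Theorem 5.1.** *For every $n\ge2$ there is a plant with one input, $n$ outputs, at most $16n^2$ states and $B_1=C_1=I$, with the following properties.*

*a) Every gain is stabilizing. The squared $\mathcal H_2$ norm is a strictly convex quadratic function of $F$ with condition number below $5/4$.*

*b) The unique global minimizer of (5.1) satisfies Assumption A.1, and*
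$$\kappa_{\rm dir}\le\tfrac12,\qquad \tfrac14(\sqrt n-2)\le\kappa_{\rm psd}\le\kappa_{\rm Schur}\le2\sqrt{3n}.$$

*Proof.* *Step 1: sign vectors.* We use the construction of [19]. Let $s$ be the power of two with $n\le s<2n$, and put $L=s^2$. Choose distinct elements $z_1,\dots,z_n$ of the field with $s$ elements, and let $\operatorname{Tr}$ be its trace onto $\mathbb F_2$. Number the pairs $(\alpha,\beta)$ of field elements by $l=1,\dots,L$, and put
$$\epsilon^l_i=(-1)^{\operatorname{Tr}(\alpha z_i+\beta z_i^3)}.$$
Products of two or of four distinct coordinates average to zero over $l$. For two coordinates this holds because $z_i+z_j\ne0$. If four distinct elements have sum zero, then the sum of their cubes is $(z_i+z_j)(z_i+z_k)(z_j+z_k)\ne0$, where $z_i,z_j,z_k$ are three of them.

Consequently, the numbers $f_l:=F\epsilon^l$ satisfy
$$\frac1L\sum_lf_l^2=\|F\|^2,\qquad\frac1L\sum_lf_l^4\le3\|F\|^4.$$

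*Step 2: the plant.* Let $\omega>0$, and put
$$
\mathsf J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad
\Theta=\omega\operatorname{diag}(\mathsf J,2\mathsf J,\dots,L\mathsf J),\qquad A_0=-\tfrac12I+\Theta.
$$
For $\varphi\in\mathbb R^L$ write $[\varphi_l]:=(\varphi_1,0,\varphi_2,0,\dots,\varphi_L,0)^T$. Let $b=[1/s]$, which is a unit vector, and let $c=c(F)=[f_l]$. Define $A$, $B$ and $C$ by
$$
A=\begin{bmatrix}A_0&0\\0&A_0\end{bmatrix},\qquad B=\begin{bmatrix}b\\0\end{bmatrix},\qquad FC=\begin{bmatrix}0&c(F)^T\end{bmatrix}.
$$
The state dimension is $p=4L\le16n^2$. The matrix $A_F$ is block triangular and Hurwitz for every $F$.

The solution of $A_FQ+QA_F^T+I=0$ has
$$Q_{22}=I,\qquad Q_{12}=\int_0^\infty e^{-t}e^{\Theta t}bc^Te^{-\Theta t}\,dt.$$
Put $w(F)=Q_{12}c$, which is quadratic in $F$. Taking the trace of the Lyapunov equation shows that the squared $\mathcal H_2$ norm is $p+2b^Tw(F)$. Since $c^Te^{-\Theta t}c=\sum_lf_l^2\cos(l\omega t)$, the Riemann–Lebesgue lemma gives
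$$
w(F)\to w_\infty(F):=[f_l^2/(2s)]\qquad(\omega\to\infty), \tag{5.2}
$$
uniformly for bounded $F$. By Step 1,
$$b^Tw_\infty=\tfrac12\|F\|^2,\qquad\|w_\infty\|\le\tfrac{\sqrt3}2\|F\|^2.$$

*Step 3: regularity.* The point $(F,Q)=(0,I)$ with $\Lambda=I$ is a KKT point, because $A+A^T=-I$ and $CB=0$. The constraint mapping vanishes there, and $J$ is onto because $A$ is Hurwitz. The space $T$ is parametrized by $F$. The corresponding variation of $Q$ has off-diagonal block $Q_{12}$ and zero diagonal blocks. Therefore
$$
q(F)=\begin{bmatrix}2(bw^T+wb^T)&0\\0&0\end{bmatrix},\qquad S(F)=4b^Tw,\qquad \operatorname{tr}q(F)_-=2(\|w\|-b^Tw).
$$
By (5.2) and $(\sqrt3-1)/2<\frac12$, for all large $\omega$ we have
$$1.8\|F\|^2\le S(F)\le2.2\|F\|^2,\qquad\kappa_{\rm dir}\le\tfrac12.$$
This proves a) and Assumption A.1. Every feasible $Q$ dominates the solution of the Lyapunov equation, so $(0,I)$ is the unique global minimizer. The upper bound in b) follows from Theorem 4.2.

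*Step 4: the lower bound.* For $i\ne j$ put $y_{ij}=[\epsilon^l_i\epsilon^l_j/s]$. By Step 1, the vector $b$ and the vectors $y_{ij}$ with $i<j$ are orthonormal. We regard them as vectors in the first block of $\mathbb R^p$. By (5.2), $b^Tq(F)y_{ij}\to2F_iF_j$. Let $e_1,\dots,e_n$ be the coordinate gains, and take $\omega$ so large that also
$$|b^Tq(e_i\pm e_j)y_{ij}|\ge1.8\qquad\text{for all }i<j.$$

Let $h$ and $h+q$ be nonnegative and put $\hat q=2h+q$, so that $\hat q\pm q$ are nonnegative. Let $t>0$. Test $\hat q-q$ on one of the vectors $\sqrt t\,b\pm y_{ij}/\sqrt t$ and $\hat q+q$ on the other. Adding the two inequalities gives
$$t\,b^T\hat q(F)b+t^{-1}y_{ij}^T\hat q(F)y_{ij}\ge2|b^Tq(F)y_{ij}|.$$
Average this over $F=e_i+e_j$ and $F=e_i-e_j$. By the parallelogram law,
$$
t\,b^T\big(\hat q(e_i)+\hat q(e_j)\big)b+t^{-1}y_{ij}^T\big(\hat q(e_i)+\hat q(e_j)\big)y_{ij}\ge3.6.
$$
Now take $t=(n-1)^{-1/2}$ and sum over $i<j$. Orthonormality and $\hat q(e_i)\succeq0$ give
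$$1.8\,n(n-1)\le\sqrt{n-1}\sum_i\operatorname{tr}\hat q(e_i)\le2.2\,n\sqrt{n-1}\;\tau(\hat q).$$
Hence $1+2\tau(h)\ge\tau(\hat q)\ge\frac9{11}\sqrt{n-1}\ge\frac12\sqrt n$. Lemma 3.1 completes the proof. ∎

On these plants, gradient descent on the gain with step $1/2$ reduces the error by a factor of at least ten per iteration. By Theorem 4.1, for $n>4$ and for every decomposition and regularization, there is an open set of strictly feasible starting points from which Algorithm 1 needs at least $(\frac14-o(1))(\sqrt n-2)\log(1/\varepsilon)$ iterations as $\varepsilon\to0$.

## 6 Concluding remarks

At a regular solution, the choice of decomposition is a finite-dimensional problem about one quadratic mapping. We have determined, up to absolute constants, the worst-case loss of the best decomposition and the additional loss caused by the Schur form.

The lower bounds in terms of $\kappa_{\rm psd}$ also cover overestimates $\mathcal F(x)+\mathcal E(x,y)$ that vary smoothly with the current iterate $y$, such as [2, Example 3] with fixed weights. The proofs need only the following properties:

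- $\mathcal E\succeq0$, and $\mathcal F+\mathcal E(\cdot,y)$ is psd-convex;
- $\mathcal E$ and $D_x\mathcal E$ are $C^1$ and vanish for $x=y$.

The form $D_x^2\mathcal E(x^*,x^*)$ then replaces $D^2H$.

The results are local and asymptotic, and the constants have not been optimized. They do not cover nonsmooth decompositions, or weights that are reoptimized inside each subproblem. For output feedback, Theorem 5.1 is sharp in the number of gains. The sharp dependence on the state dimension remains open.

## Appendix

### Proof of Lemma 4.1

Let the columns of $V$ be an orthonormal basis of the range of $\mathcal F(x^*)$. For $Y$ near $\mathcal F(x^*)$ we have $V^TYV\prec0$. Put
$$\mathcal N(Y)=U-V(V^TYV)^{-1}V^TYU,\qquad\Xi(Y)=\mathcal N(Y)^TY\mathcal N(Y).$$
Then $V^TY\mathcal N(Y)=0$, so $Y$ is congruent to $\operatorname{diag}(\Xi(Y),V^TYV)$. Differentiation gives
$$D\Xi(Y)[\Delta]=\mathcal N^T\Delta\,\mathcal N,\qquad D^2\Xi(\mathcal F(x^*))[\Delta,\Delta]=2U^T\Delta(-\mathcal F(x^*))^\dagger\Delta U.$$

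The constraint of (4.1) is $Y(x,y):=\mathcal F(x)+\mathcal E(x,y)\preceq0$, where
$$\mathcal E(x,y)=H(x)-H(y)-DH(y)[x-y].$$
Both $\mathcal E$ and $D_x\mathcal E$ are $C^1$ and vanish for $x=y$. Hence, at $x=y$, we have $D_y\mathcal E=0$ and $D_yD_x\mathcal E=-D_x^2\mathcal E$.

Consider the following $C^1$ system for $(x,W)\in\Omega\times\mathcal S^r$, with the gradient taken in $\Omega_0$:
$$
\nabla_x\big\{f(x)+\tfrac12(x-y)^TR(x-y)+W\circ\Xi(Y(x,y))\big\}=0,\qquad\Xi(Y(x,y))=0. \tag{A.1}
$$
It holds at $(x,W,y)=(x^*,I,x^*)$. Let $\bar S$ and $\bar E$ be the matrices on $\Omega_0$ of the forms $S(d)$ and $d^TRd+\Lambda\circ D^2H[d,d]$. The linearization of (A.1) is
$$(\bar S+\bar E)\dot x+J^*\dot W=\bar E\dot y,\qquad J\dot x=0.$$
This system is uniquely solvable, since $J$ is onto and $\bar S+\bar E$ is positive definite on $T$. The implicit function theorem gives a locally unique $C^1$ solution $(x(y),W(y))$ with $W(y)\succ0$. Testing the first equation on $T$ gives the stated formula for $M$.

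At this solution, $Y\preceq0$ and $Y\mathcal N=0$. Thus $x(y)$ and the multiplier $\mathcal NW(y)\mathcal N^T$ satisfy the KKT conditions of the convex problem (4.1), and $x(y)$ solves it.

Suppose that there is another solution $x'$. By convexity we may take it arbitrarily close to $x(y)$. It satisfies the KKT conditions with the same multiplier, so $Y(x',y)\mathcal N=0$. This forces $\mathcal N(Y(x',y))=\mathcal N$ and $\Xi(Y(x',y))=0$. Hence $(x',W(y))$ solves (A.1), which contradicts local uniqueness. ∎

### Proof of Lemma 4.2

For $a,b,l\in\{1,\dots,m\}$, let $g_{abl}$ and $g'_{abl}$ be independent random sign vectors in $\mathbb R^{m^2}$. For $d=(u,w)\in\mathbb R^{m^2}\times\mathbb R^{m^2}$, define an $m\times m$ matrix by
$$\mathcal M_{ab}(d)=\frac1{m^2}\sum_l(g_{abl}^Tu)(g_{abl}'^{\,T}w).$$
Put $d_{abl}=(g_{abl},g'_{abl})/m$. We claim that the following statements hold simultaneously with positive probability.

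1. $\|\mathcal M(d)\|_1\le80|u||w|$ for all $d$.
2. $\sum_{b,l}d_{abl}d_{abl}^T\preceq100I$ for every $a$, and $\sum_{a,l}d_{abl}d_{abl}^T\preceq100I$ for every $b$.
3. $\sum_{a,b,l}\mathcal M_{ab}(d_{abl})\ge m^3/2$.

We use the fact that the unit ball of a normed space of dimension $D$ has a $\frac14$-net with at most $9^D$ points.

For statement 1, fix $|u|,|w|\le1$ and $\|W\|\le1$. The variables $\xi=g_{abl}^Tu$ and $\xi'=g_{abl}'^{\,T}w$ are independent, and each has moment generating function at most $e^{t^2/2}$. Comparison with Gaussian variables gives
$$\mathbb Ee^{\lambda\xi\xi'}\le(1-\lambda^2)^{-1/2}\le e^{\lambda^2}\qquad(|\lambda|\le\tfrac12).$$
Since $\sum_{a,b}W_{ab}^2\le m$, we obtain $\mathbb E\exp\big(\frac{m^2}2W\circ\mathcal M(d)\big)\le e^{m^2/4}$. Take $\frac14$-nets for $u$, $w$ and $W$. The probability that $W\circ\mathcal M(d)>20$ somewhere on these nets is at most $9^{3m^2}e^{m^2/4-10m^2}<0.05$. By trilinearity, the supremum over the three balls is at most four times the maximum over the nets.

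For statement 2, each sum equals $m^{-2}\mathcal G\mathcal G^T$ for a $2m^2\times m^2$ matrix $\mathcal G$ of independent signs. Hoeffding's inequality and two nets give
$$\mathbb P(\|\mathcal G\|>10m)\le9^{3m^2}e^{-25m^2/2}\le e^{-5m^2}.$$
The total failure probability is at most $2me^{-5m^2}<0.02$.

The sum in statement 3 equals
$$m^3+\frac2{m^4}\sum_{a,b}\sum_{l<l'}(g_{abl}^Tg_{abl'})(g_{abl}'^{\,T}g'_{abl'}).$$
The random terms are centered and uncorrelated, with total variance at most $2$. They are absent for $m=1$. For $m\ge2$, Chebyshev's inequality bounds the failure probability by $1/8$. This proves the claim.

Fix such a realization and put
$$q(d)=\frac1{80}\begin{bmatrix}0&\mathcal M(d)\\\mathcal M(d)^T&0\end{bmatrix}.$$
Then $\operatorname{tr}q=0$ and $\|q(d)\|_1\le2|u||w|\le|d|^2$.

Let $h$ and $h+q$ be nonnegative. They have the same diagonal, so their $2\times2$ principal submatrices give
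$$|q_{a,m+b}(d)|\le h_{aa}(d)+h_{m+b,m+b}(d).$$
Evaluate this at $d_{abl}$ and sum over $a,b,l$. Each $h_{ii}$ is a positive semidefinite form, so statements 2 and 3 yield
$$\frac{m^3}{160}\le100\sum_{j=1}^{2m^2}\operatorname{tr}h(e_j)\le200m^2\tau(h).\qquad∎$$

### Proof of Lemma 4.3

Put $K=\lfloor m^2/2\rfloor\ge m^2/3$. For $s=1,\dots,K$, let $a_s$ and $b_s$ be independent random sign vectors in $\mathbb R^m$. Put
$$z_s=a_s\otimes b_s,\qquad\phi(v,d)=\frac1K\sum_s(a_s^Tv)^2(b_s^Td)^2.$$
Below, $c_1,c_2,c_3$ are absolute constants.

*Step 1: covariances.* The covariance estimate [20, Theorem 4.6.1] for $K$ independent isotropic subgaussian vectors gives an error $O(\sqrt{m/K})$ in the spectral norm, with probability at least $0.9$. Hence, with probability at least $0.8$,
$$
\frac1K\sum_sa_sa_s^T\preceq\Big(1+\frac{c_1}{\sqrt m}\Big)I,\qquad\frac1K\sum_sb_sb_s^T\preceq\Big(1+\frac{c_1}{\sqrt m}\Big)I. \tag{A.2}
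$$

*Step 2: a uniform lower bound for $\phi$.* We adapt the Gaussian smoothing argument of Oliveira [21]. For fixed $\xi,\zeta\in\mathbb R^m$, the nonnegative variable $(a_s^T\xi)^2(b_s^T\zeta)^2$ has mean $|\xi|^2|\zeta|^2$ and second moment at most $9|\xi|^4|\zeta|^4$. Put $\lambda=m^{-1/2}$ and
$$\Psi(\xi,\zeta)=K\lambda\Big(|\xi|^2|\zeta|^2-\phi(\xi,\zeta)-\tfrac92\lambda|\xi|^4|\zeta|^4\Big).$$
The inequality $e^{-t}\le1-t+t^2/2$ for $t\ge0$ gives $\mathbb Ee^{\Psi}\le1$. Let $\pi$ be the law $N(0,I/m)$ on $\mathbb R^{2m}$. By Markov's inequality, $\int e^\Psi d\pi\le10$ with probability at least $0.9$.

For unit vectors $v$ and $d$, let $\mu$ be the translate of $\pi$ by $(v,d)$. Its relative entropy with respect to $\pi$ is $m$, so Jensen's inequality gives $\int\Psi\,d\mu\le m+\log10$. Moreover,
$$\int|\xi|^2|\zeta|^2d\mu=4,\qquad\int|\xi|^4|\zeta|^4d\mu=(4+6/m)^2\le100,$$
and (A.2) gives
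$$\int\phi\,d\mu=\frac1K\sum_s\big((a_s^Tv)^2+1\big)\big((b_s^Td)^2+1\big)\le\phi(v,d)+3+\frac{2c_1}{\sqrt m}.$$
Combining these estimates, we obtain for all unit $v$ and $d$
$$
\phi(v,d)\ge1-\frac{2c_1}{\sqrt m}-450\lambda-\frac{m+\log10}{K\lambda}\ge1-\frac{c_2}{\sqrt m}. \tag{A.3}
$$

*Step 3: linear forms.* We have $\mathbb Ez_sz_s^T=I$ and $|z_s|=m$. Symmetrization and the contraction principle [22, Theorem 4.12] give
$$
\mathbb E\sup_{|y|\le1}\frac1K\sum_s|y^Tz_s|\le1+2\,\mathbb E\Big|\frac1K\sum_s\epsilon_sz_s\Big|\le1+\frac{2m}{\sqrt K}<5.
$$
So, with probability at least $0.9$,
$$\frac1K\sum_s|y^Tz_s|\le50|y|\qquad\text{for all }y\in\mathbb R^{m^2}. \tag{A.4}$$

*Step 4: the mapping.* Fix a realization satisfying (A.2)–(A.4), and put
$$q_0(d)=\frac1K\sum_s(b_s^Td)^2a_sa_s^T-\Big(1-\frac{c_2}{\sqrt m}\Big)|d|^2I.$$
By (A.3), $q_0$ is nonnegative. By (A.2), $\tau(q_0)\le c_3\sqrt m$ with $c_3=c_1+c_2$. Keeping only the $s$-th term of the sum gives
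$$a_s^Tq_0(b_s)a_s\ge m^4/K-m^2\ge m^2.$$

Let $g$ be sos with Gram matrix $\Gamma\succeq0$, and let $g-q_0$ be nonnegative. Then $z_s^T\Gamma z_s\ge m^2$ for every $s$. As in the proof of the little Grothendieck inequality, average (A.4) over $y\sim N(0,\Gamma)$. This gives
$$\sqrt{2/\pi}\;m\le50(\operatorname{tr}\Gamma)^{1/2}.$$
Since $\operatorname{tr}\Gamma=\sum_j\operatorname{tr}g(e_j)\le m\,\tau(g)$, it follows that $\tau(g)\ge m/4000$. The mapping $q=q_0/(c_3\sqrt m)$ has the required properties, with $c_0=1/(4000c_3)$. ∎
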